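Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# EXACT DIFFERENTIAL RENTS FOR NONLINEAR TARIFFS IN A QUASI-POLYNOMIAL NUMBER OF OPERATIONS

**Abstract.** Consider a feasible transportation problem with $m$ suppliers, $n$ consumers and real quantities. Let the price on each route be a continuous, strictly increasing, unbounded function of the supplier's rent. We find the least equilibrium rents and a corresponding plan exactly and deterministically in $(m+n)^{O(\log 2m)}$ operations. An operation is an arithmetic operation, a comparison, or an exact evaluation of one of the price functions or of its inverse. The bound depends neither on these functions nor on the quantities.

**Statement of the problem.** Suppliers $i=1,\dots,m$ have real capacities $M_i\ge0$, and consumers $k=1,\dots,n$ have real demands $A_k>0$. When supplier $i$ charges the rent $r\ge0$, consumer $k$ pays $a_{ik}(r)$ per unit. The *tariff* $a_{ik}$ is continuous, strictly increasing and unbounded. Some routes may be forbidden, provided that all demands can be met on the others. An *equilibrium* consists of rents $r_i\ge0$ and deliveries $x_{ik}\ge0$ such that

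$$\sum_i x_{ik}=A_k;\qquad \sum_k x_{ik}\le M_i,\ \text{with equality if } r_i>0;\qquad x_{ik}>0\ \Rightarrow\ a_{ik}(r_i)=\min_j a_{jk}(r_j).\tag{1}$$

For $a_{ik}(r)=a_{ik}+r$ these are the optimality conditions of the transportation problem. Brudno [1] proved that Lurie's method reaches them in a number of operations bounded in terms of $m$ and $n$ alone. Tardos [2] obtained a polynomial bound by another method. Taxes or income effects make the tariffs nonadditive, and the reduction to a cost minimization is then lost.

With unit quantities, (1) is the matching market of Demange and Gale [3], which has a least equilibrium. Alaei, Jain and Malekian [4] compute it by a recursion over exponentially many submarkets. Their example with three goods and four buyers shows that a process of rising rents may have to change its cheapest routes infinitely often.

For piecewise linear tariffs and indivisible items, Alkan [5] gave a finite algorithm, Arunachaleswaran, Barman and Rathi [6] gave an approximation scheme, and Balkanski, En and Faenza [7] state a polynomial bound. The work in these methods grows with the numbers of linear pieces and of items. The recent algorithms [8, 9] find $\varepsilon$-fixed points of $\ell_1$-contractions in time polynomial in the dimension and $\log(1/\varepsilon)$. They can be applied to a smoothed form of (1), but the accuracy needed depends on the tariffs. For the general problem (1), the only bounds in terms of $m$ and $n$ known to us are exponential.

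We prove that, given exact evaluation of the tariffs and their inverses, the least equilibrium can be found in $(m+n)^{O(\log 2m)}$ operations (Theorem 4). No smoothness, slope bounds or nondegeneracy are assumed. We do not obtain a polynomial bound, and for additive tariffs the known methods are faster.

The method has two parts. A *probe* compares one of the unknown equilibrium rents with a prescribed value. It raises or lowers rents, choosing the direction so that a fixed share of the suppliers stays still. *Gluing* ties together the suppliers whose comparisons are known, and leads either to the answer or to an unused route. Both parts call the method on problems smaller by a constant factor. Recursions of this shape are familiar from Parys's algorithm for parity games [10]. Measuring progress by discarded routes follows [2].

**Notation.** A *scale* is a linearly ordered set $L$. A *table* $\Pi$ over $L$ has a set $V$ of rows with integer capacities $M_i$, and columns with positive integer demands $A_k$. Each column has a nonempty set of cells: at most one in each row, and possibly one *outside cell*, which lies in no row. A cell $(i,k)$ carries an increasing bijection $a_{ik}:L\to L$. An outside cell carries a fixed price $b_k\in L$.

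At rents $r\in L^V$ we circle all the cheapest cells of every column. A *distribution* assigns nonnegative deliveries to the cells, with column sums $A_k$. Its sum in row $i$ is the *load* $d_i$. For $X\subseteq V$ we write $M(X)=\sum_{i\in X}M_i$, and similarly for other vectors. Put

$$D_r^-(X)=\sum\{A_k:\text{all circles of column }k\text{ lie in }X\},\qquad D_r^+(X)=\sum\{A_k:\text{some circle of column }k\text{ lies in }X\}.$$

Every distribution on the circles satisfies $D_r^-(X)\le d(X)\le D_r^+(X)$. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise.

**Definition 1 (regularity).** A table is *regular* if:

a) some distribution has $d_i=M_i$ for all $i$;

b) for no nonempty $X\subseteq V$ is $M(X)$ the total demand of a set of columns, the empty set included.

A *solution* is a vector of rents at which a distribution as in a) exists on the circles.

**Definition 2 (deficiency and surplus).** A set $X\subseteq V$ is *deficient* at $r$ if $D_r^-(X)>M(X)$, and *surplus* at $r$ if $D_r^+(X)<M(X)$.

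The first lemma collects standard consequences of Hoffman's circulation theorem and of maximum-flow algorithms [11]. It also holds for real quantities.

**Lemma 1.** *Let $l\le u$. A distribution on the circles with $l_i\le d_i\le u_i$ for all $i$ exists if and only if $D_r^-(X)\le u(X)$ and $D_r^+(X)\ge l(X)$ for all $X\subseteq V$. It can be found in polynomially many operations, and taken integral when the data are integral. The smallest set maximizing $D_r^-(X)-M(X)$, or maximizing $M(X)-D_r^+(X)$, can be found by a minimum cut.*

In particular, $r$ is a solution exactly when no set is deficient or surplus at $r$.

**Lemma 2.** *For any rents $r,r'$ and $T=\{i:r_i>r_i'\}$,*

$$D_r^+(T)\le D_{r'}^-(T).\tag{2}$$

*If $r\le r'$, with $r_i=r_i'$ on $X_0$ and $r_i<r_i'$ on $X_1$, then*

$$D_r^-(X_0\cup X_1)\le D_{r'}^-(X_0)+D_r^-(X_1),\tag{3}$$

$$D_{r'}^+(X_0\cup X_1)\ge D_r^+(X_0)+D_{r'}^+(X_1).\tag{4}$$

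*Proof.* Suppose a column has at $r$ a circle in $T$, of price $\pi$. At $r'$ this cell costs less than $\pi$, while every cell not in $T$ costs at least $\pi$. This gives (2).

Now let $r\le r'$, and suppose a column has at $r$ a circle in $X_0$. Its circles at $r'$ are those circles at $r$ whose price did not change. So at $r'$ it has a circle in $X_0$ and none in $X_1$, which gives (4). If all its circles at $r$ lay in $X_0\cup X_1$, then at $r'$ they all lie in $X_0$, which gives (3). ∎

**Lemma 3.** *In a regular table, the set $T=\{i:r_i>r_i'\}$ is empty, or surplus at $r$, or deficient at $r'$.*

*Proof.* Otherwise $T\ne\emptyset$ and $M(T)\le D_r^+(T)\le D_{r'}^-(T)\le M(T)$, contrary to b). ∎

**Theorem 1.** *A regular table has exactly one solution. Each of its rents is obtained from an outside price by at most $2|V|-1$ applications of tariffs and their inverses.*

*Proof.* Uniqueness follows from Lemma 3.

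Take a solution with its distribution, and join a row to a column when their cell has a positive delivery. By b), every component containing a row contains a column with a positive outside delivery. Follow a simple path from that column to the row. All cells on the path are circled, so each determines the next rent or column price. This proves the second assertion.

For existence, first let $L=\mathbb R$. Extend the tariffs continuously to $J=[-\infty,\infty]$, which we identify with a closed interval. To $r\in J^V$ assign the set of distributions on its circles. To a distribution assign all $r\in J^V$ such that $r_i=\infty$ where $d_i>M_i$, and $r_i=-\infty$ where $d_i<M_i$. Both correspondences have closed graphs and nonempty convex values. Kakutani's theorem gives rents and a distribution assigned to each other.

Let $X$ be the set of rows with rent $\infty$. Then $d(X)\ge M(X)$. Also, $d(X)$ is the total demand of the columns whose cells all lie in $X$, which is at most $M(X)$ by a). Hence $X=\emptyset$ by b). If $X$ is instead the set of rows with rent $-\infty$, then $d(X)\le M(X)$. Now $d(X)$ is the total demand of the columns with a cell in $X$, which is at least $M(X)$. Again $X=\emptyset$. So all rents are finite and $d=M$.

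For general $L$, let $F$ be the finite set obtained from the outside prices by at most $2|V|$ applications of tariffs and inverses. Embed $F$ in $\mathbb R$ preserving order. Replace each tariff $a$ by an increasing piecewise linear bijection of $\mathbb R$ that agrees with $a$ on $F\cap a^{-1}(F)$. This real table has a solution. By the second assertion, its rents and prices lie in $F$ and are the same under the old tariffs as under the new ones. It is therefore a solution over $L$. ∎

From now on $\Pi$ is regular and $z$ denotes its solution.

**Definition 3 (links and freezing).** Two rows are *linked* if some column has cells in both. Let $E$ be the number of linked pairs, and let $w_i$ be the number of rows linked to $i$.

For $S\subseteq V$ and rents $q$ given outside $S$, the table $\Pi[S,q]$ keeps only the rows of $S$. In each column the other cells, if there are any, are replaced by one outside cell with the least of their prices at $q$.

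This table is regular and has at most $E-\frac12w(V\setminus S)$ links. Its solution, completed by $q$ outside $S$, is a vector at which no subset of $S$ is deficient or surplus in $\Pi$.

The next procedure enlarges the set of moving rows as in Chandrasekaran's algorithm [12], using overdemanded sets as in [13].

**Algorithm A1 (one-sided adjustment).** *Let $q\le z$ be given, and put $S=\emptyset$. Solve $\Pi[S,q]$ and complete its solution to a vector $p$. If no set is deficient at $p$, return $p$. Otherwise add to $S$ the smallest set $X$ maximizing $D_p^-(X)-M(X)$, and repeat. If $q\ge z$ is given instead, use surplus sets and $M(X)-D_p^+(X)$.*

**Lemma 4.** *A1 returns $z$ after solving at most $|V|+1$ tables. In each of them $S\subseteq\{i:z_i\ne q_i\}$.*

*Proof.* Let $q\le z$. The set $\{i:p_i>z_i\}$ lies in $S$, so it is empty by Lemma 3. Thus $p\le z$. If no set is deficient at $p$, Lemma 3 also gives $z\le p$.

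Otherwise $X$ is deficient, so $X\not\subseteq S$. Let $X_0$ be the part of $X$ where $p_i=z_i$, and let $X_1$ be the rest. By (3) and $D_z^-(X_0)\le M(X_0)$,

$$D_p^-(X)-M(X)\le D_p^-(X_1)-M(X_1).$$

Hence $X=X_1$, and every row added to $S$ has $z_i>p_i=q_i$.

For $q\ge z$ the same argument gives $p\ge z$. Inequality (4) with $r=z$, $r'=p$ then gives $M(X)-D_p^+(X)\le M(X_1)-D_p^+(X_1)$, and we conclude as before. ∎

**The probe.** Let $U$ be a nonempty set of rows with $w_i\ge1$, each with a *mark* $c_i\in L$. We seek some $j\in U$ together with a true statement $z_j\ge c_j$ or $z_j\le c_j$. We do not get to choose $j$.

Put $v_i=w_i$ on $U$, $v_i=0$ elsewhere, and $v=w(U)$. Multiply all capacities and demands by $8v^2$, which does not change $z$. Let $Q$ be the total demand after this multiplication.

**Definition 4 (covering).** A pair of nonnegative integers $(\alpha,\beta)$ *covers* the rents $q$ if some distribution on the circles at $q$ satisfies

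$$l_i:=M_i-\alpha v_i[q_i\le c_i]\ \le\ d_i\ \le\ M_i+\beta v_i[q_i\ge c_i]=:u_i\qquad(i\in V).\tag{5}$$

Outside $U$ this means $d_i=M_i$. A row of $U$ may be overloaded only at or above its mark, and underloaded only at or below it.

Suppose that (5) holds and $\mu=\min(\alpha,\beta)\ge8$. Put

$$\delta=\lfloor\mu/8\rfloor,\qquad \varepsilon=\frac1{|V|+1},\qquad G=Q+(\alpha+\beta)v+1.$$

We form two tables by changing the capacities of $\Pi$ and adding columns. Each added column has one cell in a row $i$, with the identity tariff, and an outside cell.

| | Raising table $\Pi^\uparrow$ | Lowering table $\Pi^\downarrow$ |
|---|---|---|
| Demand of the *mark column* of $i\in U$ (outside price $c_i$) | $(\beta-\delta)v_i$ | $(\alpha-\delta)v_i$ |
| Demand of the *barrier column* of $i\in V$ (outside price $q_i$) | $G$ | $G$ |
| Capacity of row $i$ | $M_i+(\beta-\delta)v_i+\varepsilon$ | $M_i+G-\varepsilon$ |

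After multiplication by $|V|+1$, both tables are regular. For a), take a distribution of $\Pi$ with loads $M_i$ and fill the remaining capacity from the barrier columns. For b), note that before the multiplication the demands are integers and the capacity of a nonempty set of rows is not. Neither table has new links.

Since $u_i-l_i\ge\mu v_i$, each row belongs to at least one of the sets

$$H^\uparrow=\{i:u_i-d_i\ge\mu v_i/2\},\qquad H^\downarrow=\{i:d_i-l_i\ge\mu v_i/2\}.$$

*Choose* $\Pi^\uparrow$ if $\sum_{i\in H^\uparrow}v_i\ge v/2$. Otherwise $\sum_{i\in H^\downarrow}v_i\ge v/2$, and we choose $\Pi^\downarrow$.

**Lemma 5.** *Let $q'$ solve the chosen table, and let $R=\{i:q_i'\ne q_i\}$. For $\Pi^\uparrow$, we have $q'\ge q$ and $(\alpha,\beta-\delta)$ covers $q'$. For $\Pi^\downarrow$, we have $q'\le q$ and $(\alpha-\delta,\beta)$ covers $q'$. In both cases $w(R\cap U)\le 2v/3$.*

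*Proof.* Take a distribution belonging to the solution $q'$, and let $d_i'$ be the load due to the columns of $\Pi$. The symbols $D^\pm$ also refer to these columns only. Let $l',u'$ be the bounds (5) for $q'$ and the new pair.

*Raising.* If $q_i'<q_i$, the barrier column alone exceeds the capacity of row $i$. So $q'\ge q$. The mark column is served entirely by row $i$ when $q_i'<c_i$, whence $d_i'\le u_i'+\varepsilon$ for all $i$. By integrality, $D_{q'}^-(X)\le u'(X)$ for all $X$.

For $i\in R$ the barrier column is served outside. So is the mark column if $q_i\ge c_i$. Therefore

$$d_i'\ge\max(M_i,\ u_i-\delta v_i)\qquad(i\in R).$$

By (4),

$$D_{q'}^+(X)\ge D_q^+(X\setminus R)+D_{q'}^+(X\cap R)\ge l(X\setminus R)+M(X\cap R)\ge l'(X).$$

Lemma 1 now gives the covering. By (2), $d'(R)\le D_{q'}^+(R)\le D_q^-(R)\le d(R)$, so

$$\sum_{i\in R}(u_i-d_i)\le\delta\,w(R\cap U).\tag{6}$$

*Lowering.* If $q_i'>q_i$, the barrier column is served outside and the other columns cannot fill row $i$. So $q'\le q$. The barrier column contributes at most $G$, and the mark column contributes only when $q_i'\le c_i$. Hence $d_i'\ge l_i'-\varepsilon$, and $D_{q'}^+(X)\ge l'(X)$ by integrality.

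For $i\in R$ the barrier column is served entirely by row $i$. So is the mark column if $q_i\le c_i$. Therefore $d_i'\le\min(M_i,\ l_i+\delta v_i)$ on $R$. By (3),

$$D_{q'}^-(X)\le D_q^-(X\setminus R)+D_{q'}^-(X\cap R)\le u(X\setminus R)+M(X\cap R)\le u'(X),$$

which gives the covering. By (2), $d(R)\le d'(R)$, so

$$\sum_{i\in R}(d_i-l_i)\le\delta\,w(R\cap U).\tag{7}$$

*The size of $R$.* Let $H$ be $H^\uparrow$ or $H^\downarrow$, according to the choice. The terms on the left of (6) and (7) are nonnegative, and $\delta\le\mu/8$. Hence $w(R\cap U\cap H)\le\frac14w(R\cap U)$. It follows that $\frac34w(R\cap U)\le w(U\setminus H)\le v/2$. ∎

**Algorithm A2 (probe).** *Let $q$ be the solution of $\Pi[V\setminus U,c]$, completed by the marks. It is covered by $\alpha=\beta=Q$. Repeat the following.*

*1) Find an integral distribution satisfying (5). Decrease $\alpha$ and $\beta$ to the least nonnegative integers for which this distribution still satisfies (5).*

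*2) If $\beta>\alpha v$, take $j\in U$ with $d_j-M_j>(\beta-1)v_j$, and answer $z_j\ge c_j$. If $\alpha>\beta v$, take $j\in U$ with $M_j-d_j>(\alpha-1)v_j$, and answer $z_j\le c_j$.*

*3) Otherwise, if $\max(\alpha,\beta)<8v$, take any $j\in U$ and answer by comparing $q_j$ with $c_j$.*

*4) Otherwise solve the chosen table by A1, starting from $q$. Replace $q,\alpha,\beta$ as in Lemma 5.*

**Theorem 2.** *A2 gives a true answer after solving $O(|V|\,v\log Q)$ regular tables, each with at most $E-v/6$ links.*

*Proof.* Let $\beta>\alpha v$. The row $j$ exists because $\beta$ is least. It is overloaded, so $q_j\ge c_j$. Its overload exceeds $\alpha v$, which bounds the sum of all underloads. If $j$ belonged to $T=\{i:q_i>z_i\}$, we would have $d(T)>M(T)$. But (2) gives $d(T)\le D_z^-(T)\le M(T)$. Hence $z_j\ge q_j\ge c_j$. The case $\alpha>\beta v$ is the same, using $T'=\{i:z_i>q_i\}$ and $d(T')\ge D_z^+(T')\ge M(T')$.

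In 3) we have $|d(X)-M(X)|<8v^2$ for every $X$. All quantities are multiples of $8v^2$. If $T$ were nonempty, b) would give $d(T)\le D_z^-(T)\le M(T)-8v^2$. If $T'$ were nonempty, it would give $d(T')\ge M(T')+8v^2$. Thus $q=z$.

In 4) we have $\mu\ge\max(\alpha,\beta)/v\ge8$, so Lemma 5 applies. Moreover $\delta\ge\mu/16\ge(\alpha+\beta)/(32v)$. The sum $\alpha+\beta$ falls by at least this amount, so there are $O(v\log Q)$ repetitions.

By Lemmas 4 and 5, every table that is solved keeps a set of rows $S$ with $w(V\setminus S)\ge v/3$. It therefore has at most $E-v/6$ links. ∎

**Algorithm A3 (gluing).** *Let $W\subseteq V$ be given. Take a maximal forest of links within $W$. For each of its links $\{i,j\}$ fix a column $k$ with cells in both rows. Call each tree of the forest, and each remaining row, a group.*

*In each group choose a root and put $\psi_{\rm root}=\mathrm{id}$. Define increasing bijections $\psi_i$ along the tree by $a_{ik}\circ\psi_i=a_{jk}\circ\psi_j$. Replace each group $C$ by one row of capacity $M(C)$. Its tariff in a column $k$ is the minimum of $a_{ik}\circ\psi_i$ over the cells of that column in $C$, if there are any.*

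*Solve this table, obtaining rents $\rho_C$. Return the trial vector $y_i=\psi_i(\rho_C)$, $i\in C$.*

A minimum of finitely many increasing bijections is an increasing bijection, and its inverse is the maximum of their inverses. The glued table inherits a) and b). Each of its links comes from a link of $\Pi$ with an end outside $W$, so it has at most $w(V\setminus W)$ links.

**Theorem 3.** *Put $\sigma_i=1,0,-1$ according as $z_i>y_i$, $z_i=y_i$, $z_i<y_i$. If $\sigma_i=\sigma_j$ on every link of the forest, then $y=z$. If $\sigma_i>\sigma_j$ on a link with column $k$, then crossing out the cell $(i,k)$ leaves a regular table with the same solution.*

*Proof.* For a union of groups, $D_y^\pm$ in $\Pi$ equals $D_\rho^\pm$ in the glued table. So no such union is deficient or surplus at $y$. In the first case $\{i:z_i>y_i\}$ and $\{i:y_i>z_i\}$ are unions of groups, and both are empty by Lemma 3.

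In the second case, $a_{ik}(y_i)=a_{jk}(y_j)$ and $\sigma_i>\sigma_j$ imply $a_{ik}(z_i)>a_{jk}(z_j)$. The cell $(i,k)$ is not circled at $z$, so the distribution belonging to $z$ survives its removal. ∎

Theorem 3 needs to recognize equality, whereas A2 gives only weak inequalities. We therefore run A2 over the lexicographically ordered scale $L\times\{-1,0,1\}$. We identify $L$ with $L\times\{0\}$ and let the tariffs act on the first component. The solution is still $z$, and $z_i$ equals neither $(y_i,-1)$ nor $(y_i,1)$. Weak comparisons with these two marks thus determine $\sigma_i$.

**The method** solves a regular table in cycles. Each cycle either finds $z$ or crosses out one cell. The tables arising in A1, A2 and A3 are solved recursively by the same method.

$1^\circ$. **Start of a cycle.** Compute $E$ and the $w_i$. If $E=0$, the rows are independent. Each $z_i$ is then the one among the values $a_{ik}^{-1}(b_k)$ at which $\{i\}$ is neither deficient nor surplus, and we stop. If $E>0$, give every row an empty list of marks.

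$2^\circ$. **Probing.** Let $U$ be the set of rows having a mark whose order relative to $z_i$ is not yet known. While $w(U)>E/2$, choose one such mark in each row of $U$, run A2, record the answer and update $U$.

$3^\circ$. **Crossing out.** A trial vector of the present cycle is *complete* if $\sigma_i$ is known at both ends of every link of its forest. If some trial vector is complete, apply Theorem 3. Either return $z$, or cross out a cell and go to $1^\circ$.

$4^\circ$. **Gluing.** Otherwise run A3 with $W=V\setminus U$. For each end $i$ of a forest link, add $(y_i,-1)$ and $(y_i,1)$ to the list of row $i$. All earlier marks are kept. Go to $2^\circ$.

Step $2^\circ$ may leave a different set of rows unanswered each time, so any particular trial vector may never become complete. Nevertheless, one of them soon does.

**Lemma 6.** *A cycle contains at most $|V|+1$ gluings and $2|V|(|V|+1)$ probes. Every table solved recursively in it has at most $11E/12$ links.*

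*Proof.* Let $W_1,\dots,W_t$ be the sets glued so far. When $W_t$ was glued, none of the first $t-1$ trial vectors was complete. So for each $s<t$ some row $i_s\in W_s$ still had an unanswered mark from the $s$-th trial. This row belongs to none of $W_{s+1},\dots,W_t$. Hence $i_1,\dots,i_{t-1}$ are distinct, and $t\le|V|+1$.

Each gluing adds at most $2|V|$ marks, and each probe answers one. A glued table has at most $w(U)\le E/2$ links. A probe has $v>E/2$, so by Theorem 2 its tables have at most $11E/12$ links. ∎

It remains to remove the dependence on the size of the quantities.

**Lemma 7 (Frank and Tardos [14]).** *Given $\xi\in\mathbb R^N$, one can find in $N^{O(1)}$ operations an integer vector $\bar\xi$ with $N^{O(1)}$ binary digits such that $\theta\cdot\xi$ and $\theta\cdot\bar\xi$ have the same sign for all $\theta\in\{0,\pm1\}^N$.*

This is stated in [14] for rational vectors, and the same procedure applies to real ones. Normalize $\|\xi\|_\infty=1$ and read $O(N^2)$ leading binary digits of each coordinate by comparisons. Lattice reduction gives an integer $1\le s\le2^{O(N^2)}$ and an integer vector $g$ with $\|s\xi-g\|_\infty\le1/(2N)$. The sign of $\theta\cdot\xi$ is that of $\theta\cdot g$, or, if this vanishes, that of $\theta\cdot(s\xi-g)$. The vector $s\xi-g$ has smaller support than $\xi$, so at most $N$ rounds are needed. The successive vectors $g$ are then added with weights decreasing by a factor $2^{O(N^2)}$.

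**Theorem 4.** *Let the tariffs be continuous, strictly increasing and unbounded, and suppose the demands can be met within the capacities on the permitted routes. Then (1) has an equilibrium whose rents are coordinatewise least. A deterministic algorithm finds these rents and corresponding deliveries exactly, using*

$$(m+n)^{O(\log 2m)}$$

*arithmetic operations, comparisons, and evaluations of the tariffs and their inverses. The constant in the exponent is absolute.*

*Proof.* Put $a_{ik}(r)=a_{ik}(0)+r$ for $r<0$, making each tariff an increasing bijection of $\mathbb R$. By Lemma 1, a vector $r\ge0$ belongs to an equilibrium exactly when, for all $X$,

$$D_r^-(X)\le M(X),\qquad D_r^+(X)\ge M(\{i\in X:r_i>0\}).\tag{8}$$

These conditions compare sums of capacities with sums of demands, as do the conditions for feasibility. By Lemma 7 we may therefore replace the quantities by integers with $(m+n)^{O(1)}$ digits without changing the equilibrium rents. Once the rents are known, Lemma 1 gives deliveries for the original quantities.

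Increase each capacity by $\varepsilon=1/(m+1)$. Give each row $i$ a barrier column with demand $M_i+1$, the identity tariff and outside price 0. After multiplication by $m+1$ this is a regular table, by the argument used for $\Pi^\uparrow$. Let $z$ be its solution.

The barriers force $z\ge0$. The original columns load row $i$ by at most $M_i+\varepsilon$, with equality if $z_i>0$. By integrality, $z$ satisfies (8). Let $r$ be any equilibrium vector, and put $T=\{i:z_i>r_i\}$. Then $z_i>0$ on $T$, and (2) for the original columns gives

$$M(T)+\varepsilon|T|\le D_z^+(T)\le D_r^-(T)\le M(T).$$

Hence $T=\emptyset$ and $z\le r$.

Apply the method to this table. It is correct by Theorems 2 and 3 and induction on the number of links. Since $E\le m^2$, Lemma 6 bounds the depth of the recursion by $h=O(\log 2m)$.

Passing down one level adds no rows, at most $2m$ columns, and at most one component to the elements of the scale. It multiplies the total demand by at most $(2m)^{O(1)}$, since $v\le m^2$ and $\alpha,\beta\le Q$. So every table in the recursion has $(m+n)^{O(1)}$ cells, and its quantities have $(m+n)^{O(1)}$ digits.

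The number of cycles in one call is at most the number of cells plus one. By Lemma 6 and Theorem 2, each call therefore makes $(m+n)^{O(1)}$ recursive calls and $(m+n)^{O(1)}$ other steps. Evaluating a tariff or its inverse takes $O(m^2)$ evaluations and comparisons at the level above, hence $(2m)^{O(h)}$ original operations. The total is $(m+n)^{O(h)}$. ∎

For rational quantities and rational piecewise linear tariffs, each evaluation lengthens a number by at most a constant multiple of the input length. The bit complexity is then $(m+n)^{O(\log 2m)}$ times a polynomial in that length.

The theorem also covers a capacitated form of the equilibrium flows of Galichon, Samuelson and Vernet [15].

**Corollary.** *Let a network have $m$ nodes with real net supplies $s_i$, and $n$ arcs, none a loop, with finite capacities $\kappa_e>0$. Suppose it admits a feasible flow, and let each arc carry a tariff $\varphi_e$. In $(m+n)^{O(\log 2m)}$ operations one can find a feasible flow $f$ and prices $p\ge0$ such that, on every arc $e=(i,j)$,*

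$$f_e>0\ \Rightarrow\ p_j\ge\varphi_e(p_i),\qquad f_e<\kappa_e\ \Rightarrow\ p_j\le\varphi_e(p_i).$$

*Proof.* Make the arc a consumer with demand $\kappa_e$. It buys $f_e$ from $i$ at the tariff $\varphi_e$, and the rest from $j$ at the identity tariff. Let $M_i$ be $s_i$ plus the capacities of the arcs entering $i$. Total capacity then equals total demand, plans correspond to feasible flows, and (1) gives the stated conditions. ∎

**Example.** Table 1 is regular: every demand is 4, while the sums of capacities are 5, 10 and 15.

**Table 1**

| | $M_i$ | $A_1=4$ | $A_2=4$ | $A_3=4$ | $A_4=4$ |
|---|---|---|---|---|---|
| Row 1 | 5 | $r+3$ | — | $2r$ | $r$ |
| Row 2 | 5 | $2r$ | $r^3$ | — | — |
| Row 3 | 5 | — | $r+5$ | $r$ | — |
| Outside | | — | — | — | 1 |

Gluing all rows through columns 1 and 2 gives the trial vector $y=(1,2,3)$. Its signs are $\sigma=(0,-1,-1)$, so Theorem 3 crosses out the cell $(1,1)$. The remaining links pass through columns 2 and 3, and gluing along them gives the solution $z=(1,\sqrt[3]{7},2)$. The deliveries are $x_{21}=4$, $x_{22}=1$, $x_{32}=3$, $x_{13}=x_{33}=2$ and $x_{14}=3$, with one unit of column 4 served outside.
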